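\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{A short proof of the penalty convergence theorem\\
for linear control systems with time delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the penalty convergence theorem
of Benharrat and Torres for optimal control problems with linear delayed
dynamics and finite value. No optimality conditions are used. The running
cost is a $C^1$-Carath\'eodory function, convex in the delayed velocity and
the control. The two growth hypotheses of the original statement, which are
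incompatible when the control is unrestricted, enter only through a quadratic
lower bound that they imply. The proof therefore gives the original
theorem and also covers linear--quadratic problems with coercive control cost.
\end{abstract}


\section{Introduction}

A classical way to treat an optimal control problem is to remove the state
equation and add a large multiple of its squared residual to the cost.
This is Balakrishnan's $\varepsilon$-technique \cite{Bal}; see also \cite{Lions}.
For systems with time delays, penalization has been used to obtain
maximum principles and multiplier rules \cite{Col,Huang}.

Benharrat and Torres \cite{BT} studied a problem with one delay in the state
and another in its derivative. Their main result, \cite[Theorem~3.3]{BT},
says that solutions of the penalized problems converge, along a subsequence,
to an optimal pair. Theirs is the only proof of it that we know. It establishes
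Fr\'echet differentiability of the cost, derives delayed Euler--Lagrange
equations, applies Gronwall's lemma once to the residual and once to the state,
and returns to the optimality conditions to show that the limit is admissible.

Here we show that all these steps can be omitted. The penalized cost by itself
bounds the control and sends the residual to zero in $L^2$. Because of the delay,
the velocity is obtained from the control and the residual by a finite
geometric series, so it is bounded too. Only a passage to the weak limit remains.

The ingredients are classical. Comparison with admissible pairs, followed by
weak compactness and semicontinuity, is the usual scheme for penalty methods
\cite{Bal,Lions}. The finite series is the method of steps \cite{BC} in operator
form. Lemma~\ref{lem:lsc} is a semicontinuity result of Tonelli type, and we
prove it by the tangent-plane argument found in \cite[\S8.2]{Evans}, with
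dominated convergence in place of Egorov's theorem; see \cite{RS} for
nondifferentiable integrands and for history. Our contribution is to show that
these tools suffice, and to settle the role of the growth hypotheses in \cite{BT}.

Section~\ref{sec:cv} contains a compactness lemma and a semicontinuity lemma.
In Section~\ref{sec:oc} we deduce the convergence theorem
(Theorem~\ref{thm:main}) and then discuss its hypotheses.
Section~\ref{sec:conc} concludes.


\section{Integral functionals with time delays}
\label{sec:cv}

Fix $0<\tau_2<\tau_1<T$, a point $\alpha\in\R^N$, an $N\times N$ matrix $A$
and an $N\times m$ matrix $B$. Put $I=[0,T]$. We write $|\cdot|$ for the
Euclidean norm and $\|\cdot\|$ for the norm of $L^2(I)$. The history
$\theta:[-\tau_1,0]\to\R^N$ is square integrable and of class $H^1$ on
$[-\tau_2,0]$. Functions in $H^1$ are always taken continuous.
Let $U\subseteq\R^m$ be nonempty, closed and convex, and set
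\begin{gather*}
D=\left\{x:[-\tau_1,T]\to\R^N \;:\; x=\theta \text{ on } [-\tau_1,0],\
x|_I\in H^1(I,\R^N),\ x(T)=\alpha\right\},\\
\U=\left\{u\in L^2(I,\R^m) \;:\; u(t)\in U \text{ a.e.}\right\}.
\end{gather*}
(In \cite{BT} the set $U$ is left unspecified and is treated as $\R^m$.
The condition $u(0)=0$ imposed there does not restrict an element of $L^2$.)
For $(x,u)\in D\times\U$ define the residual and the cost by
\begin{gather*}
\phi(x,u)(t)=\dot x(t)-Ax(t-\tau_1)-Bu(t),\qquad t\in I,\\
J(x,u)=\int_0^T l\bigl(t,x(t),\dot x(t-\tau_2),u(t)\bigr)\,dt.
\end{gather*}
Keeping the labels of \cite{BT}, we consider the following assumptions on
$l:I\times\R^N\times\R^N\times\R^m\to\R$:
\begin{itemize}
\item[$(H_1)$] $l(t,a,\bar b,c)$ is measurable in $t$ and, for a.e.\ $t$,
of class $C^1$ in $(a,\bar b,c)$;
\item[$(H_4)$] $l(t,a,\bar b,c)$ is convex in $(\bar b,c)$ for a.e.\ $t$ and all $a$.
\end{itemize}
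The notation $(x_k,u_k)\rightharpoonup(x,u)$ means that $x_k\to x$
uniformly on $I$, while $\dot x_k\to\dot x$ and $u_k\to u$ weakly in $L^2(I)$.

\begin{lemma}[Compactness]
\label{lem:comp}
Let $(x_n,u_n)\in D\times\U$, with $\|u_n\|$ and $\|\phi(x_n,u_n)\|$ bounded.
Then, along a subsequence, $(x_k,u_k)\rightharpoonup(x,u)\in D\times\U$ and
$\phi(x_k,u_k)\to\phi(x,u)$ weakly in $L^2$.
\end{lemma}

\begin{proof}
Every $x\in D$ satisfies $Ax(\cdot-\tau_1)=f+K\dot x$ on $I$, where
$f\in L^2$ and the bounded operator $K$ on $L^2(I,\R^N)$ are given by
\[
f(t)=A\theta(\min\{t-\tau_1,0\}),\qquad
(Ky)(t)=A\int_0^{\max\{t-\tau_1,0\}}y(s)\,ds.
\]
By induction, $K^jy$ vanishes on $[0,j\tau_1]\cap I$.
So $K^q=0$ for an integer $q\geq T/\tau_1$, and
\[
\dot x_n=(\mathrm{Id}+K+\dots+K^{q-1})\bigl(f+Bu_n+\phi(x_n,u_n)\bigr)
\]
is bounded in $L^2$. Take a subsequence with $\dot x_k\to y$ and $u_k\to u$
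weakly. Then $u\in\U$, since $\U$ is closed and convex. Extend $\theta$ by
$x(t)=\theta(0)+\int_0^t y(s)\,ds$ for $t\in I$. Weak convergence gives
$x_k(t)\to x(t)$ for every $t$, so $x\in D$. The convergence is uniform because
$|x_k(t)-x_k(s)|\leq\|\dot x_k\|\,|t-s|^{1/2}$ on $I$.
Each of the three terms of $\phi(x_k,u_k)$ now converges weakly
to the corresponding term of $\phi(x,u)$.
\end{proof}

\begin{lemma}[Lower semicontinuity]
\label{lem:lsc}
Assume $(H_1)$, $(H_4)$, and that for some $g\in L^1(I)$ we have
$l(t,a,\bar b,c)\geq-g(t)$ for a.e.\ $t$, all $a,\bar b$ and all $c\in U$.
If $(x_k,u_k)\rightharpoonup(x,u)$ in $D\times\U$, then
$J(x,u)\leq\liminf_k J(x_k,u_k)$.
\end{lemma}

\begin{proof}
Adding $g$ to $l$, we may suppose that $l\geq0$ for $c\in U$. Since the history
is fixed, $w_k=(\dot x_k(\cdot-\tau_2),u_k)$ tends weakly in $L^2(I)$ to
$w=(\dot x(\cdot-\tau_2),u)$. By $(H_1)$, the measurable functions
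$p_k(t)=\nabla_{(\bar b,c)}\,l(t,x_k(t),w(t))$ converge a.e. Hence the sets
$E_R=\{t\in I:\sup_k|p_k(t)|\leq R\}$ increase to a set of full measure
as $R\to\infty$. Nonnegativity and convexity give
\[
J(x_k,u_k)\geq\int_{E_R}l(t,x_k,w)\,dt+\int_{E_R}\langle p_k,w_k-w\rangle\,dt.
\]
The last integral tends to $0$, because $p_k$ converges strongly in $L^2(E_R)$
by dominated convergence and $w_k-w\to0$ weakly. By Fatou's lemma,
$\liminf_kJ(x_k,u_k)\geq\int_{E_R}l(t,x,w)\,dt$. Let $R\to\infty$
and use monotone convergence.
\end{proof}


\section{Penalized optimal control with time delays}
\label{sec:oc}

The control problem of \cite{BT} is
\begin{equation}
\label{P}
\tag{$\mathcal P$}
\M=\inf\{J(x,u) \;:\; (x,u)\in D\times\U,\ \phi(x,u)=0\}.
\end{equation}
For positive numbers $c_n\to\infty$, its penalized versions are
\begin{equation}
\label{Pn}
\tag{$\mathcal P_n$}
\inf_{(x,u)\in D\times\U}J_n(x,u),\qquad
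J_n(x,u)=J(x,u)+\frac{c_n}{2}\|\phi(x,u)\|^2.
\end{equation}
The two remaining hypotheses of \cite{BT} concern growth. We ask for them only
for a.e.\ $t$, all $a,\bar b\in\R^N$ and all $c\in U$:
\begin{itemize}
\item[$(H_2)$] $|l(t,a,\bar b,c)|\leq\gamma_1(t)$ and
$|\partial_il(t,a,\bar b,c)|\leq\gamma_i(t)$ for $i=2,3,4$, where
$\gamma_1,\dots,\gamma_4\in L^2(I)$ and $\partial_i$ is the derivative
in the $i$th argument;
\item[$(H_3)$] $l(t,a,\bar b,c)\geq\rho|c|$ for some $\rho>0$.
\end{itemize}
We shall need only a weaker condition, on the same range of the variables:
\begin{itemize}
\item[$(C)$] $l(t,a,\bar b,c)\geq\delta|c|^2-g(t)$ for some $\delta>0$ and $g\in L^1(I)$.
\end{itemize}
Indeed, $(H_2)$ and $(H_3)$ give $\rho|c|\leq l\leq\gamma_1$, so
$l\geq0\geq\rho^2|c|^2-\gamma_1^2$. This is $(C)$ with
$\delta=\rho^2$ and $g=\gamma_1^2$.

\begin{theorem}[Convergence of the penalty method]
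\label{thm:main}
Assume $(H_1)$--$(H_4)$ or, more generally, $(H_1)$, $(H_4)$ and $(C)$.
Let $\M$ be finite. Then each problem \eqref{Pn} has a solution, and every
sequence $(x_n,u_n)$ of such solutions has a subsequence $(x_k,u_k)$ for which
\begin{itemize}
\item $x_k\to x$ strongly in $C(I,\R^N)$,
\item $u_k\to u$ weakly in $L^2(I,\R^m)$,
\item $\dot x_k\to\dot x$ weakly in $L^2(I,\R^N)$,
\end{itemize}
where $(x,u)$ solves \eqref{P}.
\end{theorem}

\begin{proof}
Since $J_n=J$ on the admissible pairs of \eqref{P}, we have $\inf J_n\leq\M$.
By $(C)$,
\begin{equation}
\label{eq:energy}
\delta\|u\|^2+\frac{c_n}{2}\|\phi(x,u)\|^2\leq J_n(x,u)+\|g\|_{L^1}
\qquad\text{for all }(x,u)\in D\times\U.
\end{equation}
Thus, for fixed $n$, Lemma~\ref{lem:comp} applies to a minimizing sequence
of $J_n$. The resulting limit solves \eqref{Pn}, by Lemma~\ref{lem:lsc}
and the weak lower semicontinuity of the norm.

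Now let $(x_n,u_n)$ be any solutions. As $J_n(x_n,u_n)\leq\M$, inequality
\eqref{eq:energy} shows that $\|u_n\|$ is bounded and $\|\phi(x_n,u_n)\|\to0$.
Lemma~\ref{lem:comp} gives a subsequence
$(x_k,u_k)\rightharpoonup(x,u)\in D\times\U$ with $\phi(x,u)=0$.
So $(x,u)$ is admissible for \eqref{P}, and Lemma~\ref{lem:lsc} yields
\[
\M\leq J(x,u)\leq\liminf_kJ(x_k,u_k)\leq\liminf_kJ_k(x_k,u_k)\leq\M.
\qedhere
\]
\end{proof}

The rest of this section concerns the hypotheses and plays no part in the proof.

\begin{remark}
\label{rem:vac}
If $c$ ranges over all of $\R^m$, as in \cite{BT}, no function $l$ satisfies both
$(H_2)$ and $(H_3)$, since $\rho|c|\leq\gamma_1(t)$ fails for large $|c|$.
Read literally, the original statement is therefore vacuous. Our proof makes
no use of this. For bounded $U$, hypotheses $(H_1)$--$(H_4)$ are consistent,
as $l=\sqrt{1+|c|^2}$ shows. For $U=\R^m$, hypotheses $(H_1)$, $(H_4)$ and $(C)$
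hold for costs such as $l=|a|^2+|\bar b|^2+|c|^2$.
\end{remark}

\begin{remark}
In \cite{BT} the bound on $\|u_n\|$ is attributed to an assumption $(H_5)$
that is not stated. Our argument covers any assumption that yields this bound.
Suppose only $(H_1)$, $(H_3)$, $(H_4)$ and $\M<\infty$, and let $(x_n,u_n)$
solve \eqref{Pn}. Then a subsequence as in Theorem~\ref{thm:main} exists
\emph{if and only if} $(u_n)$ has a subsequence bounded in $L^2$.
For sufficiency, \eqref{eq:energy} holds with $\delta=0$ and $g=0$, so the
residuals tend to zero and the second paragraph of the proof applies to that
subsequence. For necessity, weakly convergent sequences are bounded.
\end{remark}

The conflict in Remark~\ref{rem:vac} cannot be resolved just by deleting
the bound $|l|\leq\gamma_1$ from $(H_2)$: the statement would become false.

\begin{example}
\label{ex}
Take $N=m=1$, $U=\R$, $T=1$, $A=0$, $B=1$, $\theta=0$, $\alpha=2$ and
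$l=\sqrt{(1+t)(1+c^2)}$. Then $(H_1)$, $(H_3)$, $(H_4)$ and the derivative
bounds of $(H_2)$ hold. The admissible controls are the $u\in L^2$ with
$\int_0^1u\,dt=2$. By the Cauchy--Schwarz inequality, $l\geq c+\sqrt t$,
with equality exactly when $c=t^{-1/2}$. Since $t^{-1/2}\notin L^2$,
every admissible pair has $J>8/3$. The admissible controls
$\min\{t^{-1/2},j\}+1/j$, $j\geq1$, tend to $t^{-1/2}$ in $L^1$, and $l$ is
$\sqrt2$-Lipschitz in $c$, so their costs tend to $8/3$.
Thus $\M=8/3$ and \eqref{P} has no solution.

Nevertheless, each \eqref{Pn} has one. Put
$v_\lambda(t)=\lambda(1+t-\lambda^2)^{-1/2}$. The integral $\int_0^1v_\lambda\,dt$
goes continuously from $0$ to $2$ as $\lambda$ goes from $0$ to $1$, so
$\int_0^1v_\lambda\,dt+\lambda/c_n=2$ for some $\lambda\in(0,1)$.
For each $t$, the point $(v_\lambda(t),\lambda/c_n)$ is a critical point, hence a
minimum, of the convex function $(c,r)\mapsto l+c_nr^2/2-\lambda(c+r)$.
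All pairs in $D\times\U$ satisfy $\int_0^1(u+\phi(x,u))\,dt=2$. Integrating in $t$,
we see that the pair with $u=v_\lambda$ and $\dot x=v_\lambda+\lambda/c_n$
solves \eqref{Pn}.
\end{example}


\section{Conclusion}
\label{sec:conc}

The penalty convergence theorem of \cite{BT} follows from the single estimate
\eqref{eq:energy}, a finite geometric series and the tangent-plane inequality.
The argument needs only $(H_1)$, $(H_4)$, $(C)$ and a finite value, and it also
proves the existence of the penalized solutions, which \cite{BT} takes for granted.
It places no condition on $B$. In contrast, \cite{BT} obtains admissibility of
the limit by passing from $B^*\phi=0$ to $\phi=0$, a step that as written
requires $B$ to have rank $N$. Example~\ref{ex} shows that $(C)$ cannot be
replaced by the linear bound $(H_3)$, even for costs with bounded derivatives.


\end{document}
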